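# Bounded Optimal Exploration Can Be Harder than PAC-MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-RMDP($h$) criterion compares an agent with the best model that $h$ further samples per state-action pair could produce. It was proposed as a relaxation of PAC-MDP. We show that for intermediate $h$ it can be the more demanding of the two. We consider $S$ states, $A$ actions, horizon $H=1/(1-\gamma)$, small accuracy $\epsilon$, the sample mean estimator and the $\ell_1$ distance. Once $S$ exceeds a logarithmic term, there is an $h$ for which every algorithm makes $\Omega(S^2AH^2/\epsilon)$ mistakes, however ties between best models are broken. In contrast, PAC-MDP is nearly linear in $S$. Suppose further that the guarantee must cover every best model, and that $S$ and $H/\epsilon$ are at least polylogarithmic in the parameters. Then the minimax number of mistakes is $\tilde\Theta(SAH^2\min\{h,SH/\epsilon\}/\epsilon)$ for $h$ between $S+H/\epsilon$ and $SH^2/\epsilon$, with both endpoints determined up to logarithms. For larger $h$, the criterion agrees with PAC-MDP.

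## Introduction

The PAC-MDP framework measures exploration in a Markov decision process (MDP) by the number of steps on which the agent is more than $\epsilon$ from optimal. Kawaguchi (2016) argued that this target is too ambitious for an agent with limited time. His criterion, PAC-RMDP($h$), replaces the optimal value by the value of the most accurate model that $h$ more samples could yield. For finite MDPs, his Theorem 1 bounds the number of mistakes by

$$\tilde O\left(\frac{SAH^2}{\epsilon^2}\max\left\{h,\frac{SH}{\epsilon}\right\}\right).\tag{1}$$

This is quadratic in $S$, although PAC-MDP can be achieved with a nearly linear dependence (Szita and Szepesvári 2010). Since lowering $h$ is meant to weaken the requirement, one would expect the extra factor to be an artifact of the analysis. We know of no earlier lower bound for the criterion.

In this paper, we show that no algorithm can remove the factor for all $h$. Suppose that $\epsilon$ is small, that $S$ and $H/\epsilon$ are at least polylogarithmic, and that the guarantee covers every best model, as (1) does. We obtain the following rates, where $\lesssim$ hides logarithmic factors.

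| Range of $h$ | Minimax number of mistakes |
|---|---|
| $S+H/\epsilon\lesssim h\lesssim SH/\epsilon$ | $\tilde\Theta(SAhH^2/\epsilon)$ |
| $SH/\epsilon\lesssim h\lesssim SH^2/\epsilon$ | $\tilde\Theta(S^2AH^3/\epsilon^2)$ |
| $h\gtrsim SH^2/\epsilon$ | as for PAC-MDP, at most $\tilde O(SAH^3/\epsilon^2+S^2AH^2/\epsilon)$ |

In the first two ranges, the maximum in (1) can thus be replaced by a minimum and one factor $1/\epsilon$ can be removed. Nothing more is possible, apart from logarithms. We also prove that a quadratic dependence on $S$ remains under every rule for breaking ties.

## Preliminaries

We consider an MDP with $S$ states, $A$ actions, unknown transition function $P$, known rewards $R(s,a,s')\in[0,1]$ and discount factor $\gamma\in[1/2,1)$. The optimal value function is $V^*$. The agent follows one trajectory, and $V^{\mathcal A_t}(s_t)$ is the expected discounted reward that it collects from time $t$ on, given the history (Kakade 2003). Our lower bounds also hold if this symbol denotes the value of the agent's current stationary policy.

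Throughout, $\delta\in(0,1/4]$ and $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0$ is a sufficiently small absolute constant. We put

$$H=\frac1{1-\gamma},\qquad X=\frac{SAH}{\epsilon\delta},\qquad L=\lceil20\ln X\rceil .$$

The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

For PAC-MDP, Szita and Szepesvári (2010) proved the upper bound $\tilde O(SAH^6/\epsilon^2)$. Ma and Lee (2025), building on Lee and Oh (2025), obtained $\tilde O(SAH^3/\epsilon^2+S^2AH^2/\epsilon)$. Lattimore and Hutter (2012) gave a lower bound of order $SAH^3/\epsilon^2$.

## Sample Complexity in Reachable MDP

We follow the discrete setting of Kawaguchi (2016), which uses the sample mean estimator and, unless stated otherwise, the $\ell_1$ distance.

### Best Reachable Models

Fix a state-action pair with successor distribution $p$. Suppose that it has been tried $n\ge0$ times, with successor counts $c_i$. Let $h\ge1$ be an integer and put $N=n+h$.

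A *completion* is an integer vector $y\ge c$, supported on the support of $p$, with $\sum_iy_i=N$. The $h$-reachable models are the distributions $y/N$. A completion, or its model, is a *minimizer* if it minimizes the distance from $y/N$ to $p$.

Choosing a minimizer for each pair at time $t$ gives an MDP. Its optimal value function is the $h$-reachable optimal value $V^{d*}_{t,h}$. Minimizers need not be unique, so we write $V^+_{t,h}(s)$ and $V^-_{t,h}(s)$ for the largest and smallest values over all choices. The *lexicographic* rule selects the lexicographically largest minimizer in a fixed numbering of the states.

### Minimax Sample Complexity

As in Kawaguchi's Theorem 1, a step $t$ is a *mistake* if $V^{\mathcal A_t}(s_t)<V^{d*}_{t,h}(s_t)-\epsilon$.

**Definition 1.** (Minimax sample complexity) $\mathcal N^\pm(h)$ is the least $m$ such that some algorithm, in every MDP, makes at most $m$ mistakes against $V^\pm_{t,h}$ with probability at least $1-\delta$.

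The complexity under any tie-breaking rule lies between $\mathcal N^-(h)$ and $\mathcal N^+(h)$. The argument for (1) does not depend on the choice of minimizers, so it concerns $\mathcal N^+(h)$.

We first identify an $h$ beyond which the criterion becomes PAC-MDP. The proofs of all results are in the appendix.

**Proposition 1.** (PAC-MDP) If $h\ge LSH^2/\epsilon$, then with probability at least $1-\delta$, we have $\|V^{d*}_{t,h}-V^*\|_\infty\le\epsilon$ for all $t$ and all choices of minimizers.

Kawaguchi's corresponding value $h^*$ is of order $SH^2/\epsilon^2$. The proof of Theorem 2 shows that ours is optimal up to a factor $O(L)$ when $S$ is at least a large multiple of $L$.

## Lower Bounds

### Construction

A minimizer is close to the truth, but its error can have a consistent sign. We exploit two sources of such bias.

The first is rounding. Suppose that ten successors have probability $0.06$ and ten have probability $0.04$. For $n=0$ and $h=10$, the unique minimizer gives one sample to each of the first ten. A set of probability $0.6$ thus receives mass $1$.

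The second is that samples can be added but not removed. A successor of probability $p_i$ often has a surplus of about $\sqrt{np_i}$ observations, while its target count grows by only $hp_i$. If $p_i$ is somewhat below $n/h^2$, deficits can be repaired but surpluses remain. The errors of many such successors then add up instead of cancelling. We place successors on a geometric ladder of probabilities, so that some rung has this property for each relevant $n$.

We attach a reward to the overestimated successors and make all actions identical. The benchmark then exceeds $V^*$ until every action at some state has been tried many times.

Bias in rounding is a classical subject in apportionment (Balinski and Young 1982). Lourenço et al. (2020) study a related teacher who alters a limited number of samples to reduce the $\ell_1$ error. Their concern is the reduction of that error, whereas we need a bias that persists across sample sizes.

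### Analysis

The first theorem uses a size condition, whose exponent we have not optimized.

**Assumption 1.** (Size) $S\ge L^{20}$ and $H/\epsilon\ge L^{20}$.

**Theorem 1.** (Lower bound) Let Assumption 1 hold, and put $h_1=\lfloor L^{-8}SH^2/\epsilon\rfloor$. In each case below, there is an MDP in which every algorithm makes at least the stated number of mistakes with probability at least $1-\delta$.

1) If $L^{10}H/\epsilon\le h\le h_1$ and ties are broken lexicographically, the number is
$$L^{-13}\,\frac{SAH^2}{\epsilon}\min\left\{h,\frac{SH}\epsilon\right\}.$$

2) If $h=h_1$ and the distance is $\ell_r$ with $1<r<\infty$, the number is $L^{-21}S^2AH^3/\epsilon^2$, for every choice of minimizers.

Every $\ell_r$ minimizer is also an $\ell_1$ minimizer (Lemma 1). Part 2 therefore also covers the natural $\ell_1$ rule that gives each added sample to the state furthest below its target count.

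**Theorem 2.** (Arbitrary tie-breaking) There is an absolute constant $C$ such that, if $S\ge CL$, the following holds for some $h=\Theta(SH^2/\epsilon)$. There is an MDP in which every algorithm makes $\Omega(S^2AH^2/\epsilon)$ mistakes against $V^-_{t,h}$ with probability at least $1-\delta$.

**Remark 1.** (Relation to PAC-MDP) Fix $\epsilon$, $\delta$, $\gamma$ and $A$. PAC-MDP then costs $\tilde O(S)$ mistakes, while PAC-RMDP($h$) costs $\Omega(S^2)$ for a suitable $h=\Theta(S)$. In our hard MDPs every policy is optimal, and the bounds apply even to an agent that knows $P$. The mistakes arise because the benchmark is unattainable for a long time.

## Upper Bounds

### Algorithm

Let $n_t(s,a)$ and $n_t(s,a,s')$ be the counts before time $t$. For a parameter $g$, let $\tilde V_t$ be the fixed point of

$$(\mathcal T_tV)(s)=\max_a\frac{\sum_{s'}n_t(s,a,s')[R(s,a,s')+\gamma V(s')]+4Hg}{n_t(s,a)+g}.\tag{2}$$

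This operator is a monotone contraction, and $0\le\tilde V_t\le4H$.

**Algorithm 1** (parameter $g$). At each time step $t$:

- Compute $\tilde V_t$.
- Take an action that attains the maximum in (2) at $s_t$.
- Observe $s_{t+1}$ and update the counts.

Kawaguchi's algorithm, like BOLT (Araya-López, Thomas, and Buffet 2012), sends its imaginary samples to the best real state. Here they have the fixed value $4H$, in the manner of Szita and Lőrincz (2008).

### Analysis

**Theorem 3.** (PAC-RMDP) There is an absolute constant $C$ with the following property. Run Algorithm 1 with $C(S+H/\epsilon)L\le g\le X^2$. With probability at least $1-\delta$, on all but $O(SAgH^2L^2/\epsilon)$ steps, $V^{\mathcal A_t}(s_t)+\epsilon$ is at least each of

1) $V^*(s_t)$;

2) $V^-_{t,h}(s_t)$, for all $h$;

3) $V^+_{t,h}(s_t)$, for all $h\le g$, and for all $h$ if $g\ge CSHL/\epsilon$.

Part 1 recovers the rate of Ma and Lee (2025). We use the quasi-optimism of Lee and Oh (2025), in which a bonus of order $1/n$ gives optimism up to a small error. We also use the total variance argument found in Lattimore and Hutter (2012). The additional step is to control the minimizers uniformly in $h$.

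**Corollary 1.** (Minimax rates) Under Assumption 1:

1) If $\max\{S,L^{10}H/\epsilon\}\le h\le h_1$, then
$$\mathcal N^+(h)=\tilde\Theta\left(\frac{SAH^2}\epsilon\min\left\{h,\frac{SH}\epsilon\right\}\right).$$

2) $\sup_h\mathcal N^+(h)=\tilde\Theta(S^2AH^3/\epsilon^2)$.

3) If $h\ge3LSH^2/\epsilon$, then $\mathcal N^+(h)=\tilde O(SAH^3/\epsilon^2+S^2AH^2/\epsilon)$.

4) If $S\ge H/\epsilon$, then $\sup_h\mathcal N^-(h)=\tilde\Theta(S^2AH^2/\epsilon)$.

### Further Discussion

Parts 2 and 3 show that the complexity is not monotone in $h$ when $S$ and $H/\epsilon$ are large. If $\epsilon\le H/S$, it falls by a factor of $S$, up to logarithms, when $h$ grows by a polylogarithmic factor beyond $h_1$.

Parts 2 and 4 give the exact effect of tie-breaking on the worst $h$. When $S\ge H/\epsilon$, the most favorable rule saves a factor $H/\epsilon$, up to logarithms, but it saves no power of $S$.

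## Conclusion

We have determined the minimax sample complexity of PAC-RMDP($h$) against all best models over a wide range of $h$, and shown that it can exceed that of PAC-MDP. Replacing the benchmark by $\min\{V^{d*}_{t,h},V^*\}$ would make the criterion a true relaxation.

Our matching bounds do not cover $h$ below $S+H/\epsilon$, which includes the small values used in Kawaguchi's experiments. They also do not cover continuous domains. It remains open whether a divergence such as relative entropy has a comparably persistent bias.

# Appendix A

## A1. Basic Facts

We draw in advance an independent stream of successors for each state-action pair. Because $\epsilon\le\epsilon_0$, both $X$ and $L$ exceed any required absolute constant. We use this without further comment.

If $Z$ is binomial with mean $\mu$, then with probability at least $1-2e^{-\Lambda}$,

$$|\sqrt Z-\sqrt\mu|\le\sqrt\Lambda,\qquad\text{and hence}\qquad-2\sqrt{\mu\Lambda}\le Z-\mu\le2\sqrt{\mu\Lambda}+\Lambda.\tag{3}$$

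This follows from the Chernoff bound and the inequality $z\ln(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$ (compare Okamoto 1959).

The *excess* of a completion at point $i$ is $x_i=y_i-Np_i$, so that $\sum_ix_i=0$. For a set $I$, we write $x(I)$, $c(I)$ and $p(I)$ for sums over $I$. Point $i$ *receives* a sample if $y_i>c_i$.

**Lemma 1.** (Exchange) For an $\ell_1$ minimizer, the following hold.

(a) If $i$ receives a sample, then $x_i<1$.

(b) If $i$ receives a sample and $x_j\le-1$, then moving one sample from $i$ to $j$ gives another minimizer.

(c) Suppose that $p$ has at most $3K$ points, including $K$ of probability $\alpha$ and $K$ of probability $2\alpha$. If $N\alpha\le1/5$, then no point of probability $\alpha$ receives a sample.

For an $\ell_r$ minimizer with $1<r<\infty$:

(d) If $i$ receives a sample, then $x_i\le1+\min_jx_j$. Moreover, the completion is an $\ell_1$ minimizer.

*Proof.* Put $\psi_r(v)=|v+1|^r-|v|^r$, which is nondecreasing. Moving a sample from $i$ to $j$ changes $\sum_l|x_l|^r$ by $\psi_r(x_j)-\psi_r(x_i-1)$. A minimizer therefore satisfies

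$$\psi_r(x_i-1)\le\psi_r(x_j)\quad\text{whenever $i$ receives a sample and $j\ne i$.}\tag{4}$$

Condition (4) is also sufficient. Any other completion is reached by moves in which each coordinate only decreases or only increases, and by convexity each move has nonnegative cost.

The function $\psi_1$ equals $-1$ on $(-\infty,-1]$, increases strictly on $[-1,0]$, and equals $1$ on $[0,\infty)$. If $x_i\ge1$, then some $x_j$ is negative and (4) fails, which proves (a). Part (b) holds because $\psi_1(x_j)=-1$.

For (c), suppose that a point $i$ of probability $\alpha$ receives a sample. Then $x_i-1\ge-N\alpha$, so (4) gives $x_j\ge-N\alpha\ge-1/5$ for all $j$. Each point of probability $2\alpha$ then has $y_j>0$, and so $x_j\ge3/5$. Hence $\sum_jx_j\ge3K/5-2K/5>0$, a contradiction.

For (d), $\psi_r$ is strictly increasing, so (4) says that $x_i-1\le x_j$. This implies (4) for $r=1$. ∎

## A2. Proofs of the Lower Bounds

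Put $\eta=600\epsilon/H^2$. Call a minimizer *permitted* if the tie-breaking rule under consideration may select it.

**Lemma 2.** (Embedding) Let $p$ be a distribution on at most $S/4$ points, where $S\ge8$. Let $G$ be an initial segment of the points with $q=p(G)\le1/H$, and let $m\ge5L$. Suppose that, with probability at least $1-X^{-10}$ over a stream from $p$, every permitted minimizer satisfies

$$x(G)/N\ge\eta\qquad\text{for all }0\le n\le m.$$

Then there is an MDP in which every algorithm makes at least $SAm/8$ mistakes with probability at least $1-\delta$, for all permitted choices.

*Proof.* The states are the points of $p$, numbered first, a hub $o$, a reward state $z$, and at least $S/2$ working states. The agent starts at $o$. All actions have the same effect:

- The hub leads to a uniformly random working state.
- A working state leads to a point drawn from $p$.
- Points in $G$ lead to $z$, and the other points lead to $o$.
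- State $z$ leads to $o$ with probability $\rho$, and otherwise to itself.

Steps taken from $z$ have reward $1$, and all others have reward $0$. Put $T=\lceil SAm/8\rceil$, $\kappa=2H^2/\epsilon$ and $\rho=\delta/(3T\kappa)$. The hub is visited infinitely often. Each of the following events fails with probability at most $\delta/3$.

(i) The hypothesis holds for the stream of every working state and action.

(ii) Each of the first $T$ stays at $z$ lasts at least $\kappa$ steps.

(iii) The first $T$ departures from $o$ visit each working state at most $Am$ times.

For (iii), each count is binomial with mean $\mu\le Am/4+1$. By (3), it is at most $2\mu+2L\le Am$ except with probability $2e^{-L}$.

Assume these events, and consider one of the first $T$ visits to $o$. We exhibit a policy with high value in the selected model.

At each working state, choose a least-tried action. By (iii) and (i), its model gives mass at least $q+\eta$ to $G$.

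At $z$, event (ii) provides an action whose number of exits is at most $1/\kappa$ times its number of trials. Adding $h$ self-transitions gives an exit probability within $1/\kappa$ of $\rho$. The minimizer is at least as close, so its exit probability is at most $2/\kappa$. The model value of $z$ is therefore at least $1/(1-\gamma+2/\kappa)\ge H-\epsilon$.

Reachable models respect supports, so the deterministic transitions are modeled exactly. If a passage from $o$ enters $G$ with probability $v$, then the values satisfy $V(o)=F(v)V(z)$, where

$$F(v)=\frac{\gamma^3v}{1-\gamma^3+\gamma^3v}.$$

The function $F$ is increasing and at most $1$. For $v\le2/H$,

$$F'(v)=\frac{\gamma^3(1-\gamma^3)}{(1-\gamma^3+\gamma^3v)^2}\ge\frac H{200}.$$

Since $q+\eta\le2/H$ and $V^*(o)\le F(q)H$,

$$V^{d*}_{t,h}(o)\ge F(q+\eta)(H-\epsilon)\ge F(q)H+3\epsilon-\epsilon>V^*(o)+\epsilon .$$

All $T$ visits are thus mistakes. ∎

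**Proof of Theorem 2.** Put $K=\lfloor S/10\rfloor$, $h=\lfloor K/(40\eta)\rfloor$ and $\alpha=1/(10h)$. Then $KH\le h\le X^2$. Let $p$ consist of a set $G$ of $K$ points of probability $2\alpha$, a set $I$ of $K$ points of probability $\alpha$, and one last point carrying the remaining mass. We have $p(G)=K/(5h)\le1/H$.

Let $n\le h$, so that $N\alpha\le1/5$. By Lemma 1(c), no point of $I$ receives a sample. By (3), with probability at least $1-X^{-10}$, for all such $n$,

$$x(I)=c(I)-np(I)-K/10\le2\sqrt{KL/10}+L-K/10 .$$

At the last point, $c_i-Np_i\le-h+3KN\alpha<0$. Its excess is therefore below $1$ by Lemma 1(a).

If $S\ge CL$ with $C$ large, it follows that $x(G)\ge K/20$. Hence $x(G)/N\ge K/(40h)\ge\eta$ for every minimizer. Apply Lemma 2 with $m=h$. ∎

**Lemma 3.** (Persistent bias) Let $h\le X^2$ and $k$ be integers with

$$L^5\le k\le\min\{S/L^4,\ h/(HL^5)\}.$$

There are a distribution $p$ on at most $S/4$ points and an initial segment $G$ with $p(G)\le1/H$ such that, with probability at least $1-X^{-10}$,

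$$\frac{x(G)}N\ge L^{-3}\min\left\{\frac kh,\sqrt{\frac k{Hn}},\frac hn\right\}\tag{5}$$

holds

(i) for the lexicographic $\ell_1$ minimizer, for all $0\le n\le\min\{X^3,h^2H/L^2\}$;

(ii) for every $\ell_r$ minimizer with $1<r<\infty$, for all $0\le n\le\min\{X^3,h^2/(kL^2)\}$.

For $n=0$, the minimum in (5) is $k/h$.

*Proof.* Put $K=20kL^3$ and $\alpha=1/(5hL^3)$, so that $hK\alpha=4k$. Let $J$ be the largest integer with $k2^J/h\le1/(4H)$. Then

$$2^{J-1}\ge h/(16Hk)\ge L^5/16,\qquad J+1\le L .$$

The distribution has four parts.

| Part | Points | Probability of each point |
|---|---|---|
| ladder | $k$ on each rung $j=0,\dots,J-1$ | $2^j/h$ |
| sponge | $K$ | $2\alpha$ |
| dust | $K$ | $\alpha$ |
| ballast | $k$ | $\beta$, an equal share of the remaining mass |

Let $G$ be the union of the ladder and the sponge. The first three parts have total mass at most $1/(2H)$. Thus $q=p(G)\le1/(2H)\le1/4$ and $\beta\ge1/(2k)$. There are at most $3K\le S/4$ points.

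*The random event.* For every $n\le X^3$, we require two properties. First, (3) holds with $\Lambda=L$ for each single point, for the dust, for the sponge and for $G$. Second, on each rung whose points have expected count $\mu\ge L$, at least $k/8$ points have $c_i\ge\mu+\sqrt\mu/2$.

For the second property, each count has variance at least $3\mu/4$. A standard normal variable exceeds $1/\sqrt3$ with probability above $0.28$. By the Berry–Esseen theorem, each point therefore qualifies with probability at least $1/4$. Multinomial counts are negatively associated, so the Chernoff bound for independent indicators applies (Dubhashi and Ranjan 1998). It gives failure probability $e^{-k/32}\le e^{-L}$. A union bound shows that the whole event has probability at least $1-X^{-10}$. We assume it from now on.

If $n\le h^2/(kL^2)$, every ballast point satisfies

$$c_i-N\beta\le2\sqrt{n\beta L}+L-h\beta\le-h\beta/2,\tag{6}$$

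because $2\sqrt{n\beta L}\le2h\beta\sqrt{2/L}$ and $h\beta\ge L^5$. Write $u=n/h$.

*Case 1: $N\le hL^3$.* By Lemma 1(c), the dust receives no sample. Therefore

$$x(\text{dust})\le2\sqrt{4kuL}+L-4k\le-3k,$$

where we used $u\le L^3$ and $k\ge L^5$. Since $n\le hL^3\le h^2/(kL^2)$, inequality (6) and Lemma 1(a) give $x(\text{ballast})\le k$. Hence $x(G)\ge2k$, and (5) follows. This covers every $\ell_1$ minimizer, and so every $\ell_r$ minimizer.

*Case 2: $N>hL^3$.* Now $u\ge L^3/2$ and $N\le2n$. Let $j\le J-1$ be the largest index with $2^j\le u/16$. Put $w=\sqrt{2^ju}$, so that points on rung $j$ have expected count $w^2$. We have

$$2^j\ge\min\{u/32,\ h/(16Hk)\}\ge L^3/64 .$$

Consequently,

$$4\cdot2^j\le w\le\frac u4,\qquad w\ge L\sqrt u\ge\frac{L^{5/2}}2,\qquad\frac{kw}n\ge\frac16\min\left\{\frac kh,\sqrt{\frac k{Hn}}\right\}.\tag{7}$$

At least $k/8$ points on rung $j$ have $x_i\ge c_i-w^2-2^j\ge w/4$. Together they have excess at least $kw/32$.

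If $I$ is the dust or the sponge, then $hp(I)\le8k$, and

$$|c(I)-np(I)|\le7\sqrt{kuL}\le7kw/L^3,\qquad x(I)\ge-kw/L^2.\tag{8}$$

For (i), suppose first that all $h$ added samples go to $G$. Since $n\le h^2H/L^2$,

$$x(G)\ge h(1-q)-2\sqrt{nqL}\ge h/2,$$

and so $x(G)/N\ge h/(4n)$. Otherwise, Lemma 1(b) and lexicographic maximality give $x_i>-1$ for all $i\in G$. Then

$$x(G)\ge kw/32-kJ-kw/L^2\ge kw/64,$$

and (7) gives (5).

For (ii), put $\nu=-\min_ix_i\ge0$. The ladder and the ballast have at most $kL$ points in total. Summing all excesses gives

$$0\ge kw/32-2kw/L^2-kL\nu ,$$

so $\nu\ge w/(64L)$. By Lemma 1(d), each point that receives a sample has

$$x_i\le1-\nu\le-w/(100L).$$

On the other hand, each dust point has

$$x_i\ge-h\alpha-2\sqrt{n\alpha L}\ge-1-w/L^2>-w/(100L).$$

Thus the dust receives no sample, and (8) gives $x(\text{dust})\le7kw/L^3$.

Next, $h\beta/2\ge h/(4k)\ge uL^2/4\ge w$. By (6), every ballast point has $x_i\le-w/(100L)$, whether or not it receives a sample. Hence

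$$x(G)=-x(\text{dust})-x(\text{ballast})\ge kw/(200L),$$

and (7) again gives (5). ∎

**Proof of Theorem 1.** Put

$$k=\left\lfloor\min\left\{\frac S{L^4},\frac h{HL^5}\right\}\right\rfloor,\qquad m=L^{-12}\frac{H^2}\epsilon\min\left\{h,\frac{SH}\epsilon\right\}.$$

For $L^{10}H/\epsilon\le h\le h_1$, Assumption 1 gives the hypotheses of Lemma 3. It also gives $5L\le m\le\min\{X^3,h^2H/L^2\}$. Moreover,

$$\frac kh\ge\frac{L^4\epsilon}{2H^2},\qquad\frac k{Hm}\ge\frac{L^7\epsilon^2}{2H^4},\qquad\frac hm\ge\frac{L^{12}\epsilon}{H^2}.$$

The right side of (5) is therefore at least $\eta$ for all $n\le m$. Lemma 3(i) and Lemma 2 prove part 1.

For part 2, take $h=h_1$ and $m'=L^{-20}SH^3/\epsilon^2$. Since $h_1\ge L^{-8}SH/\epsilon$, we have $m'\le m$. Also,

$$h^2/(kL^2)\ge L^{-14}SH^4/(4\epsilon^2)\ge m'.$$

Apply Lemma 3(ii) and Lemma 2 with $m'$. ∎

## A3. Accuracy of the Minimizers

For a probability vector $u$ and a function $f$, write $uf=\sum_iu_if_i$. Let $\Gamma(u,v)=\sum_i(\sqrt{u_i}-\sqrt{v_i})^2$ be the squared Hellinger distance. By the Cauchy–Schwarz inequality, $\|u-v\|_1\le2\sqrt{\Gamma(u,v)}$. Put

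$$\epsilon'=\epsilon/100,\qquad\theta=\epsilon'/(20H^2),\qquad L_n=L\max\{1,n/X^5\}.$$

When a pair $(s,a)$ is understood, $P=p$ is its successor distribution and $\hat P=c/n$. We also write

$$f=R(s,a,\cdot)+\gamma V^*,\qquad\sigma^2=\operatorname{Var}_P(f),\qquad\Delta=V^*(s)-Pf\ge0,\qquad\lambda=L_n/n .$$

Let $\mathcal E$ be the event that, for every pair and every $n\ge1$,

$$|\sqrt{c_i}-\sqrt{np_i}|\le\sqrt{L_n}\quad\text{for all }i,\tag{9}$$

$$|(\hat P-P)\max(f,\tau)|\le\theta\sigma^2+\lambda/\theta\quad\text{for each value $\tau$ of $f$.}\tag{10}$$

Inequality (9) gives $\Gamma(\hat P,P)\le S\lambda$. The case $\tau=\min f$ of (10) concerns $f$ itself.

By (3), inequality (9) fails with probability at most $2S^2A\sum_ne^{-L_n}\le6X^7e^{-L}$. For (10), let $Y$ be $\max(f,\tau)$ at a random successor, minus its mean. Then $|\theta Y|\le1$ and $\operatorname{Var}Y\le\sigma^2$, so $\mathbb Ee^{\pm\theta Y}\le e^{\theta^2\sigma^2}$. Ville's maximal inequality gives (10) for all $n$, except with total probability $2S^2Ae^{-L}$. Hence $\Pr(\mathcal E^c)\le X^{-10}$.

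**Lemma 4.** (Minimizers) On $\mathcal E$, the following hold for every pair and every $h\ge1$.

(a) For $n\ge0$, every minimizer $Q=y/N$ satisfies $\|Q-P\|_1\le2SL_n/h$ and $\Gamma(Q,P)\le18SL_n/N$.

(b) For $n\ge1$, some minimizer satisfies $(Q-P)f\le\theta\sigma^2+(SH+1/\theta)\lambda$.

*Proof.* (a) By Lemma 1(a), $y_i\le\max\{c_i,Np_i+1\}$. By (9),

$$c_i\le np_i+2\sqrt{np_iL_n}+L_n\le Np_i+NL_n/h .$$

Thus $x_i\le NL_n/h$. The positive excesses sum to at most $SNL_n/h$, and the negative excesses have the same absolute sum. This proves the first bound.

If $x_i\ge0$, then $(\sqrt{y_i}-\sqrt{Np_i})^2\le L_n$ by (9) and the bound on $y_i$. If $x_i<0$, this square is at most $x_i^2/(Np_i)$, and

$$|x_i|\le hp_i+2\sqrt{np_iL_n}.$$

When the second term is the larger, the square is at most $16L_n$. Otherwise it is at most $2h|x_i|/N$, and these contributions sum to at most $2SL_n$. Altogether, $N\Gamma(Q,P)\le18SL_n$.

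(b) Take a minimizer with the least value of $Qf$. Let $\tau$ be the largest value of $f$ at a point that receives a sample. Points with $f_j>\tau$ have $y_j=c_j$. Points with $f_j<\tau$ have $x_j>-1$, by Lemma 1(b). Therefore

$$N(Q-P)f=\sum_jx_j(f_j-\tau)\le SH+n(\hat P-P)\max(f,\tau).$$

Now apply (10). ∎

**Proof of Proposition 1.** On $\mathcal E$, Lemma 4(a) bounds $\|Q-P\|_1$ by $2SL/h$ if $n\le X^5$, and by $2\sqrt{18SL/X^5}$ otherwise. Both quantities are at most $2\epsilon/H^2$. The two Bellman operators thus differ by at most $\epsilon/H$ at $V^*$. By contraction, their fixed points differ by at most $\epsilon$. ∎

## A4. Proofs of the Upper Bounds

**Lemma 5.** (Change of measure) Let $u$ and $v$ be probability vectors.

(a) If $\varphi$ takes values in $[0,M]$ and $\vartheta>0$, then
$$|(u-v)\varphi|\le\vartheta\operatorname{Var}_u\varphi+(1/\vartheta+M)\Gamma(u,v).$$

(b) Let $D$ take values in $[0,M]$, and put $\phi=2D+D^2/M$. If $D(s)+\Delta\le\gamma uD+\zeta$ with $\Delta,\zeta\ge0$, then
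$$\phi(s)+2\Delta\le\gamma v\phi+4\zeta+19M\Gamma(u,v).$$

*Proof.* (a) With $d_i=\sqrt{v_i}-\sqrt{u_i}$,

$$(v-u)\varphi=\sum_i(2\sqrt{u_i}\,d_i+d_i^2)(\varphi_i-u\varphi).$$

Bound the first term using $2|ab|\le\vartheta a^2+b^2/\vartheta$, and the second using $|\varphi_i-u\varphi|\le M$.

(b) We have $D(s)^2\le\gamma(uD)^2+2M\zeta$. Hence

$$\phi(s)+2\Delta\le\gamma u\phi+4\zeta-\gamma\operatorname{Var}_u(D)/M.$$

The function $\phi$ takes values in $[0,3M]$, and $\operatorname{Var}_u\phi\le16\operatorname{Var}_uD$. Apply (a) to $\phi$ with $\vartheta=1/(16M)$. ∎

Put $B=gH/(1000L)$ and $\xi=\theta\sigma^2+B\lambda$. For a large enough constant $C$, the hypotheses of Theorem 3 give

$$g\ge H,\qquad B\ge SH+1/\theta,\qquad1000B\lambda\le gH/n+\epsilon'/(4H).\tag{11}$$

The last inequality uses $\lambda\le L/n+L/X^5$ and $gH\le X^3$. By (10), $|(\hat P-P)f|\le\xi$ on $\mathcal E$.

Let $\Psi=5\theta(V^*)^2$, so that $0\le\Psi\le\epsilon'$. We have $f^2\le\gamma(V^*)^2+2H$ and $(Pf)^2\ge V^*(s)^2-2H\Delta$. Since $10\theta H\le1$, these yield

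$$\Psi(s)+5\theta\sigma^2\le\gamma P\Psi+10\theta H+\Delta.\tag{12}$$

Call a model $Q$ *admissible* if, at each pair with $n\ge1$,

$$\Gamma(Q,P)\le18S\lambda\qquad\text{and}\qquad(Q-P)f\le\xi .$$

The true model is admissible. Let $\mathcal E_t\supseteq\mathcal E$ be the event that (9) and (10) hold for the counts at time $t$. It is determined by the history.

**Lemma 6.** (Near-optimism) On $\mathcal E_t$, the optimal value function of every admissible model is at most $\tilde V_t+\epsilon'$.

*Proof.* Let $\bar V$ be the optimal value function when each action may be taken under either $P$ or the admissible model. Put

$$D=\bar V-V^*\in[0,H],\qquad\phi=2D+D^2/H,\qquad U=V^*+\phi+\Psi-\epsilon'.$$

Then $\bar V-\epsilon'\le U\le3H$. By monotonicity and contraction, it suffices to prove that $\mathcal T_tU\ge U$.

Fix $s$. Let action $a$ and distribution $Q$ attain $\bar V(s)$. If $n=0$, then $(\mathcal T_tU)(s)\ge4H$, and we are done. Otherwise,

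$$D(s)+\Delta=\gamma QD+(Q-P)f\le\gamma QD+\xi,\qquad\Gamma(Q,\hat P)\le2(18+1)S\lambda .$$

Lemma 5(b), inequality (10) and the bound $\|P-\hat P\|_1\le2\sqrt{S\lambda}$ give, respectively,

$$\begin{aligned}
\phi(s)+2\Delta&\le\gamma\hat P\phi+4\xi+722HS\lambda,\\
V^*(s)-\Delta&\le\hat Pf+\xi,\\
(P-\hat P)\Psi&\le5\theta H^2\sqrt{S\lambda}\le5\theta H+HS\lambda .
\end{aligned}$$

Combine these with (12). The terms in $\Delta$ and $\sigma^2$ cancel. Using (11), we obtain

$$U(s)\le\hat P(R+\gamma U)-\epsilon'/H+15\theta H+728B\lambda\le\hat P(R+\gamma U)+gH/n .$$

As $U(s)\le3H$, it follows that $(n+g)U(s)\le n\hat P(R+\gamma U)+4Hg$. ∎

**Lemma 7.** (Excess optimism) With probability at least $1-\delta$, the event $\mathcal E$ holds, and

$$\tilde V_t(s_t)-V^{\mathcal A_t}(s_t)\le74\epsilon'$$

on all but $O(SAgH^2L^2/\epsilon)$ steps.

*Proof.* Let $\mathbb E_t$ and $\Pr_t$ be conditioned on the history at time $t$. For the pair played at that time, write $n$ for its count and $\Delta_t$ for its gap $\Delta$. Define

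$$b_t=\frac{Hg}{n+g},\qquad D_t=(\tilde V_t-V^*+\epsilon')^+,\qquad\Phi_t=2D_t+\frac{D_t^2}{5H}+\Psi .$$

Then $0\le D_t\le5H$ and $0\le\Phi_t\le16H$.

*One step.* Suppose that $\mathcal E_t$ holds and $n\ge g$. By Lemma 6, $D_t=\tilde V_t-V^*+\epsilon'$. Equation (2) gives $\tilde V_t(s_t)\le\hat P(R+\gamma\tilde V_t)+4b_t$, and so

$$D_t(s_t)+\Delta_t\le\gamma\hat PD_t+\xi+4b_t+\epsilon'/H .$$

Apply Lemma 5(b) with $u=\hat P$, $v=P$ and $M=5H$, and add (12). By (11),

$$\begin{aligned}
\Phi_t(s_t)+\Delta_t&\le\gamma P\Phi_t+99B\lambda+16b_t+4\epsilon'/H+10\theta H\\
&\le\gamma P\Phi_t+17b_t+5\epsilon'/H .
\end{aligned}$$

One observation changes the operator (2) by at most $4H/(n+g)$ on functions with values in $[0,4H]$. Thus

$$\|\tilde V_{t+1}-\tilde V_t\|_\infty\le4H^2/(n+g)\le4b_t,\qquad\|\Phi_{t+1}-\Phi_t\|_\infty\le16b_t .$$

We conclude that, in all cases,

$$\Phi_t(s_t)+\Delta_t\le\gamma\mathbb E_t\Phi_{t+1}(s_{t+1})+34b_t+5\epsilon'/H+17H\,\mathbf 1[\mathcal E_t^c].\tag{13}$$

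Indeed, the left side never exceeds $17H$, which covers the cases $n<g$ and $\mathcal E_t^c$.

*Summation over the future.* We have $\Phi_t\ge\tilde V_t-V^*$ and

$$V^*(s_t)-V^{\mathcal A_t}(s_t)=\mathbb E_t\sum_{j\ge0}\gamma^j\Delta_{t+j}.$$

Put $b'_t=b_t\mathbf 1[b_t\ge\epsilon'/H]$ and $Y_t=\mathbb E_t\sum_{j\ge0}\gamma^jb'_{t+j}$. Iterating (13) gives

$$\tilde V_t(s_t)-V^{\mathcal A_t}(s_t)\le34Y_t+39\epsilon'+17H^2\Pr\nolimits_t(\mathcal E^c).$$

The process $\Pr_t(\mathcal E^c)$ is a nonnegative martingale with mean at most $X^{-10}$. Except with probability $X^{-5}$, it stays below $X^{-5}$ forever. The last term is then at most $\epsilon'$. It remains to count the steps with $Y_t>\epsilon'$.

*Counting.* The term $b'_t$ vanishes once $n+g>gH^2/\epsilon'$. Summing a harmonic series for each pair gives, on every trajectory,

$$\sum_tb'_t\le SAHg\,(1+\ln(H^2/\epsilon'))\le SAHgL .$$

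For every stopping time $\tau$, it follows that $\mathbb E_\tau\sum_{t\ge\tau}Y_t\le SAH^2gL$. The conditional expected number of steps $t\ge\tau$ with $Y_t>\epsilon'$ is therefore at most $m_0=SAH^2gL/\epsilon'$.

By Markov's inequality, each further block of $\lceil3m_0\rceil$ such steps is completed with conditional probability at most $1/3$. Thus $L$ blocks are completed with probability at most $3^{-L}$. Finally, $X^{-10}+X^{-5}+3^{-L}\le\delta$. ∎

**Proof of Theorem 3.** By Lemma 7, it suffices to show that on $\mathcal E$ each listed benchmark is at most $\tilde V_t+\epsilon'$.

Part 1 is Lemma 6 for the true model. For part 2, Lemma 4 and (11) provide an admissible choice of minimizers for each $h$, and Lemma 6 applies.

For part 3, first let $h\le g$. Let $Q$ be any $h$-reachable model, with optimal value function $\bar V$. At each pair, the vector $(n+g)Q-c$ is nonnegative and has total mass $g$. Hence

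$$(n+g)Q(R+\gamma\bar V)\le\sum_{s'}c_{s'}[R(s,a,s')+\gamma\bar V(s')]+gH .$$

This gives $\mathcal T_t\bar V\ge\bar V$, and so $\tilde V_t\ge\bar V$.

Now let $g\ge CSHL/\epsilon$, so that $B\ge36S/\theta$ for large enough $C$. By Lemmas 4(a) and 5(a), every minimizer satisfies

$$(Q-P)f\le\theta\sigma^2+18S\lambda(1/\theta+H)\le\xi$$

at each pair with $n\ge1$, whatever the value of $h$. Every choice of minimizers is thus admissible, and Lemma 6 applies. ∎

**Proof of Corollary 1.** Use Theorem 3 with

$$g=\min\{h,CSHL/\epsilon\}+C(S+H/\epsilon)L\le X^2.$$

Either $h\le g$ or $g\ge CSHL/\epsilon$. Thus, for every $h$,

$$\mathcal N^+(h)=\tilde O\left(\frac{SAH^2}\epsilon\left[\min\left\{h,\frac{SH}\epsilon\right\}+S+\frac H\epsilon\right]\right).$$

Together with Theorem 1, this proves parts 1 and 2.

For part 3, apply Proposition 1 and Theorem 3(1) with $\epsilon/2$, $\delta/2$ and the smallest allowed $g$. Part 4 follows from Theorem 2 and Theorem 3(2), again with the smallest allowed $g$. ∎
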